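\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bp}{\bm{\varphi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{On the Benign Overfitting of Kolmogorov--Arnold Networks: A Sharp Law in Width, Grid Size and Basis}
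\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent (GD) and stochastic gradient descent (SGD) drive the training loss of wide two-layer Kolmogorov--Arnold Networks (KANs) to zero. We determine the test error of the resulting interpolant in the lazy regime, for $N$ noisy samples in a fixed dimension $n$. For width $m$, an outer B-spline grid of size $G$, $n\ge3$, and Sobolev smoothness $s\le(n-1)/2$, the worst-case error has exact order
\[
(G/N)^{2s/(n-1)}+(N/G^n)^{1/(n-1)}+N/(mG).
\]
Up to logarithms in the conditions, this holds for all $N^{1/n}\le G\le N$ and all widths at which interpolation is possible. Thus the grid size acts as a ridge penalty. A suitable grid gives the minimax rate at zero training loss, and polylogarithmic width already gives consistency. We extend the law to every continuous, compactly supported spline generator. If the generator has $\ell$ vanishing moments, fine-grid training is consistent if and only if $G^{2\ell+1}/N\to0$. In particular, such a basis learns nothing in dimensions $n\le2\ell+1$. We prove a similar failure for physics-informed KANs in dimensions $n\le4$.
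\end{abstract}

\section{Introduction}
By the Kolmogorov--Arnold theorem~\cite{kolmogorov}, every continuous function on $[0,1]^n$ has the form
\[
f(\bx)=\sum_{q=1}^{2n+1}\Phi_q\Big(\sum_{p=1}^n\phi_{p,q}(x_p)\Big).
\]
Kolmogorov--Arnold Networks (KANs)~\cite{liu} allow any number $m$ of summands and expand each univariate function in a basis, usually B-splines on a grid. A KAN therefore comes with two choices that a multi-layer perceptron (MLP) does not have: the basis and the grid size.

Gao and Tan~\cite{gaotan} proved that GD and SGD converge linearly to zero training loss on wide two-layer KANs. In their bounds, additional basis functions only increase the required width. They asked for a theory that shows an advantage of KANs over MLPs and explains how to choose the basis. Wang et al.~\cite{wang1,wang2} obtained population risk bounds at polylogarithmic width for classification with a fixed basis, under a margin assumption. Bagrow~\cite{bagrow} studied explicit curvature penalties, and Wang et al.~\cite{spectral} studied the spectral bias of KANs. These results leave a question open: \textit{When a KAN is trained to zero loss on noisy data, what has it learned, and how does the answer depend on its width, grid and basis?}

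Interpolating noise can be harmless in high dimension, where the many small eigenvalues of the kernel act as a ridge penalty~\cite{bartlett,liang}. In fixed dimension, the standard examples are negative. Laplace kernel interpolation is inconsistent even with a tuned bandwidth~\cite{rakhlin}; see also~\cite{beaglehole}. Haas et al.~\cite{haas} proved inconsistency for the tangent kernels of ReLU MLPs of any fixed depth. Their paper also contains the positive result closest to ours. They add a separately tuned spike to a smooth kernel, obtain the minimax rate up to a factor $\log^2N$, and realize such kernels by infinitely wide networks with modified activations. Singular kernel smoothers can also interpolate at the minimax rate~\cite{belkin}.

We show that a spline KAN needs neither an added spike nor infinite width. Our contributions are as follows.

\noindent (i) We bound the Gram matrix from below without a separation or eigenvalue assumption. For $n\ge3$ and $G\le N$, the bound holds with $O(N\log^4N)$ parameters. It gives linear convergence of GD and SGD for every batch size (Theorem~\ref{thm:sgd}).

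\noindent (ii) We prove upper and lower bounds on the test error as a function of $(N,m,G)$ (Theorem~\ref{thm:law}). For B-splines and $n\ge3$ they match up to constants. They identify the grid size and width at which the interpolating network is minimax optimal (Corollary~\ref{cor:minimax}).

\noindent (iii) We show that the outer basis enters this law through one integer, its number of vanishing moments, and we derive an exact criterion for consistency (Theorem~\ref{thm:iff}). The same mechanism can make a physics-informed KAN fail at zero training loss (Theorem~\ref{thm:pde}).

As in~\cite{gaotan}, the analysis is in the lazy regime~\cite{chizat}. The setting differs in three ways. Only the outer grid is refined, and it is applied without a squashing function. The outer coefficients start at zero. Finally, equal step sizes in the two layers are covered at polynomial width, while narrower networks need a smaller inner step size.

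\section{Preliminaries}
This section fixes the notation, the network and the statistical model.

\subsection{Notation}
Let $n\ge2$ and $\Omega=[0,1]^n$. The norm $\|\cdot\|$ is the $L^2(\Omega)$ norm for functions, the Euclidean norm for vectors, and the operator norm for operators. For points of $\R^n$ we also write $|\cdot|$. The Fourier transform is $\widehat u(\zeta)=\int u(X)e^{-i\langle\zeta,X\rangle}dX$. The constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\simeq$, may depend on $n$, the bases, the density bounds, the smoothness and the noise level. They never depend on $N$, $m$ or $G$. Throughout, $N$ is larger than such a constant.

\subsection{Kolmogorov--Arnold Networks}
For an integer grid size $G$, we consider
\[
f(\bx;\ba,\bc)=\frac1{\sqrt m}\sum_{q=1}^m\sum_{k=-G}^{G}c_{q,k}\,b_k(z_q(\bx)),\qquad
z_q(\bx)=\sum_{p=1}^n\sum_{j=1}^{n_d}a_{p,q,j}\,\tilde b_j(x_p),
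\]
where $b_k(z)=B(Gz-k)$. We write $\bb=(b_k)_{|k|\le G}$. Initially the $a_{p,q,j}$ are independent standard Gaussians and $\bc=\bm0$.

\begin{assumption}\label{as:basis}
The inner basis functions $\tilde b_1,\dots,\tilde b_{n_d}$ are fixed and belong to $W^{s_0,\infty}(\R)$ for an integer $s_0\ge1$. On $[0,1]$, their span contains the affine functions. The generator $B$ is a nonzero, continuous, compactly supported piecewise polynomial, scaled so that $\sum_{k\in\mathbb Z}B(t-k)^2\le1$.
\end{assumption}

Polynomials and B-splines on a fixed grid, suitably extended outside $[0,1]$, are admissible inner bases. Define
\[
\ell=\min\Big\{j\ge0:\int t^jB(t)\,dt\ne0\Big\},\qquad\gamma=2\ell+1 .
\]
B-splines have $\gamma=1$. Spline wavelets, which are compactly supported analogues of the bases in~\cite{wavkan}, have $\gamma\ge3$.

\subsection{Problem Formulation}
\begin{assumption}\label{as:data}
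The inputs $\bx_1,\dots,\bx_N$ are i.i.d., with a density $\mu$ that is bounded above and away from zero on $\Omega$. The labels are $y_i=f^*(\bx_i)+\varepsilon_i$ with $|f^*|\le1$. The $\varepsilon_i$ are i.i.d., independent of the inputs, with mean zero and variance $\sigma^2\in(0,1]$.
\end{assumption}

\begin{assumption}\label{as:size}
The grid satisfies $(N\log^2N)^{1/n}\le G\le N^2$. The width satisfies $m\ge(1+N/G)\log^4N$ if $n\ge3$, and $m\ge(1+N/G)^2\log^5N$ if $n=2$.
\end{assumption}

So the grid is slightly finer than the typical sample spacing. We will often use the small parameter
\[
\rho=NG^{-n}\log N\le1/\log N .
\]

The loss is $\cL=\frac1N\sum_i(f(\bx_i;\ba,\bc)-y_i)^2$. Let $\tilde\cL(t)$ be the corresponding average over a fresh, uniformly random mini-batch of any fixed size. Training follows
\begin{equation}\label{eq:sgd}
\bc(t+1)=\bc(t)-\eta\,\partial_{\bc}\tilde\cL(t),\qquad
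\ba(t+1)=\ba(t)-\kappa\eta\,\partial_{\ba}\tilde\cL(t),
\end{equation}
with $0<\eta\le1/2$ and $\kappa\ge0$. At a kink of $B$, either one-sided derivative may be used. The full batch gives GD.

Write $f_{\bc}(\bx)=f(\bx;\ba(0),\bc)=\langle\bc,\bp(\bx)\rangle$, so that $\|\bp(\bx)\|\le1$. Set
\[
K(\bx,\bx')=\langle\bp(\bx),\bp(\bx')\rangle,\qquad\bK=(K(\bx_i,\bx_j))_{i,j},\qquad\bm k(\bx)=(K(\bx,\bx_i))_i .
\]
If $\bK$ is invertible, the interpolant with the smallest $\|\bc\|$ is
\[
\hat f=f_{\hat\bc}=\bm k(\cdot)^\top\bK^{-1}\by,\qquad\text{with}\quad\|\hat\bc\|^2=\by^\top\bK^{-1}\by .
\]

\section{Convergence Analysis for GD and SGD}\label{sec:opt}
We first bound $\bK$ from below, and then show that training finds $\hat f$. The proofs are in Appendix~\ref{app:opt}.

The inner functions are nonlinear, so the expected kernel is not translation invariant. The first lemma shows that a fixed fraction of the neurons are nevertheless ridge functions in slightly warped coordinates.

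\begin{lemma}\label{lem:regular}
Under Assumption~\ref{as:basis}, there are constants $p_0,T_0,M>0$ such that the initialization can be generated as follows. Each neuron is independently declared \emph{regular} with probability $p_0$, and a regular neuron has the form
\[
z(\bx)=\beta+\langle\bt,\Psi(\bx)\rangle,\qquad\bx\in\Omega .
\]
Here $\beta,\bt,\Psi$ are independent, $\beta$ is uniform on $[-T_0,T_0]$, and $\bt$ is rotation invariant with $|\bt|$ uniform on $[1,2]$. The map $\Psi-\mathrm{id}:\R^n\to\R^n$ is bounded by $1$, is $\frac12$-Lipschitz, and has $W^{s_0,\infty}$ norm at most $C$. Moreover:

\noindent\textup{(a)} For a regular neuron and an interval $I$, the set $\{\bx\in\Omega:z(\bx)\in I\}$ has volume $\lesssim|I|$.

\noindent\textup{(b)} Let $u$ be a real continuous function with $\widehat u\in L^1(\R^n)$ and
\[
\|u\|_G^2:=G^n\int|\widehat u(\zeta)|^2(|\zeta|/G)^{n-\gamma}(1+|\zeta|/G)^M\,d\zeta<\infty .
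\]
There is $\bg=\bg(\beta,\bt)\in\R^{2G+1}$, linear in $u$, such that $\E\|\bg\|^2\lesssim\|u\|_G^2$ and
\[
u(X)=\E\big\langle\bg,\bb(\beta+\langle\bt,X\rangle)\big\rangle\qquad\text{for all }|X|\le\sqrt n+1 .
\]
\end{lemma}

Random samples contain tight clusters, which create small eigenvalues. A bound on $\lambda_{\min}(\bK)$ alone would charge their cost to all samples, so we give each sample its own weight. Put $D=4\sqrt n$. Call $i\ne j$ \emph{neighbors}, written $i\sim j$, if $|\bx_i-\bx_j|\le D/G$. A sample with no neighbor is \emph{isolated}. For a sufficiently large constant $A\ge2D$, let
\[
w_i=\prod_{j\sim i}\Big(\frac{A}{G|\bx_i-\bx_j|}\Big)^2,\qquad\bW=\mathrm{diag}(w_i),\qquad
\bar w=\sqrt{\log N}\,\Big(1+\frac{(N^2\log N)^{2/n}}{G^2}\Big).
\]
Isolated samples have weight $1$, and each neighbor contributes a factor of at least $4$.

\begin{lemma}\label{lem:weights}
Under Assumptions~\ref{as:data} and~\ref{as:size}, we have $\bar w<N^2$, and $\tilde w_i=\min(w_i,N^2)$ satisfies
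\[
\E[\tilde w_i\mid\bx_i]\le2,\qquad\E[\tilde w_i\one_{i\text{ not isolated}}]\lesssim\rho .
\]
Moreover, $\Pb(\max_iw_i>\bar w)\lesssim(\log N)^{-1/2}$.
\end{lemma}

\begin{lemma}\label{lem:gram}
Under Assumptions~\ref{as:basis}--\ref{as:size}, there is a constant $c_0\in(0,1]$ such that
\[
\Pb\big(\max_iw_i\le\bar w\ \text{ and }\ \bK\not\succeq c_0\bW^{-1}\big)\le N^{-20}.
\]
\end{lemma}

Both lemmas also hold for $N+1$ samples, with the same $m$, $G$ and $\bar w$. Fourier lower bounds for interpolation matrices of separated points go back to Narcowich and Ward~\cite{narcowich}. Lemma~\ref{lem:gram} allows clusters and finite width. It shows that the event
\[
\cE_0=\{\max_iw_i\le\bar w,\ \bK\succeq c_0\bW^{-1}\}
\]
has probability $1-o(1)$.

\begin{theorem}\label{thm:sgd}
Under Assumptions~\ref{as:basis}--\ref{as:size}, fix data and an initialization in $\cE_0$. Let $\lambda=c_0/(N\bar w)$ and $\delta\in(0,1)$, and suppose that
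\begin{equation}\label{eq:lazy}
m\ge C\kappa\,G^2(1+\cL(0))^{3/2}\,\delta^{-3}\lambda^{-4}.
\end{equation}
There is an event $\mathcal A$, of probability at least $1-\delta$ over the mini-batches, such that the iteration~\eqref{eq:sgd} satisfies
\[
\E[\cL(t)\one_{\mathcal A}]\le\lambda^{-1}(1-\eta\lambda)^t\cL(0).
\]
Almost surely on $\mathcal A$, the parameters converge, the limit network $f_\infty$ interpolates the data, and
\[
\sup_\Omega|f_\infty-\hat f|\le N^{-1/2}.
\]
For GD, the event $\mathcal A$ always holds.
\end{theorem}

For $\kappa=1$, condition~\eqref{eq:lazy} is a polynomial width requirement of the same type as in~\cite{gaotan}. At smaller widths it restricts the inner step size. For example, take $n\ge3$, $G\simeq N/\log N$ and $m\simeq\log^5N$. Then $1/\lambda$ is of order $N$ up to logarithms, and a single-sample step changes only $O(m)$ parameters. So SGD runs in nearly linear time. Theorem~\ref{thm:iff} will show that this network is consistent.

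\section{Risk Analysis of the Trained Network}\label{sec:risk}
We now compute the test error of $\hat f$. The proofs are in Appendix~\ref{app:risk}.

The mechanism is simplest for B-splines. Two inputs activate a common outer basis function of a given neuron with probability of order $\min\{1,1/(G|\bx-\bx'|)\}$. The expected kernel is thus a spike of height one on top of a multiple of $1/|\bx-\bx'|$, the back-projection kernel of tomography~\cite{natterer}. The spike acts as a ridge penalty, in the sense of~\cite{bartlett,liang,haas}. For general $\gamma<n$, the long-range part has eigenvalue about $G^{-\gamma}|\zeta|^{\gamma-n}$ at frequency $\zeta$. The network should learn the frequencies at which this exceeds $1/N$, namely those below
\[
R=(N/G^\gamma)^{1/(n-\gamma)} .
\]
Under Assumption~\ref{as:size}, the condition $G^\gamma\le N$ forces $\gamma<n$ and $1\le R=o(G)$. We call $s$ \emph{admissible} if $0<s\le\min\{s_0,(n-\gamma)/2\}$.

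The next two lemmas make this picture precise from both sides.

\begin{lemma}\label{lem:approx}
Under Assumptions~\ref{as:basis} and~\ref{as:size}, let $G^\gamma\le N$, let $s$ be admissible, and let $F\in H^s(\R^n)$. There is a random vector $\bc^\circ$, independent of the data, with
\[
\E\big[\|f_{\bc^\circ}-F\|^2+\|\bc^\circ\|^2/N\big]\lesssim R^{-2s}\|F\|_{H^s}^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:spectrum}
Under Assumption~\ref{as:basis}, let $T$ be the integral operator on $L^2(\Omega)$ with kernel $\E K$. For $G\ge2$ and $1\le r\le G$, there are positive operators $S,E$ with $T=S+E$ and
\[
\tr S\lesssim\Big(\frac rG\Big)^\gamma,\qquad
\|E\|\lesssim\frac{r^{\gamma-n}}{G^\gamma}+\frac{\log G}{G^n},\qquad
\tr E^2\lesssim\frac{r^{2\gamma-n}}{G^{2\gamma}}+\frac{\log G}{G^n}.
\]
Moreover, $\iint_{\Omega^2}\mathrm{Var}\,K(\bx,\bx')\,d\bx\,d\bx'\lesssim1/(mG)$.
\end{lemma}

Test points close to a sample need separate treatment. Let $\mathcal N$ be the set of points of $\Omega$ within distance $D/G$ of some $\bx_i$.

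\begin{lemma}\label{lem:near}
Under Assumptions~\ref{as:basis}--\ref{as:size}, with probability at least $1-1/N$,
\[
\int_{\mathcal N}f_{\bc}^2\le C\rho\,\big(\|f_{\bc}\|^2+\|\bc\|^2/N\big)\qquad\text{for all }\bc .
\]
\end{lemma}

Let $\cE$ be the intersection of this event with $\cE_0$. It has probability $1-o(1)$ and depends on neither $f^*$ nor the noise. Some such event is needed, since $\bK$ is singular with positive probability at finite width.

\begin{lemma}\label{lem:upper}
Under Assumptions~\ref{as:basis}--\ref{as:size}, with $\sigma=0$ also allowed, let $G^\gamma\le N$ and let $s$ be admissible. For every $F\in H^s(\R^n)$,
\[
\E\big[\|\hat f-f^*\|^2\one_{\cE}\big]\lesssim\|f^*-F\|^2+R^{-2s}\|F\|_{H^s}^2+\sigma^2\Big(\frac{R^n}N+\frac N{mG}\Big)+\rho .
\]
\end{lemma}

Let $\mathcal F_s$ be the set of functions on $\Omega$ that are bounded by $1$ and have an extension of $H^s(\R^n)$ norm at most $1$. Define the worst-case risk
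\[
\mathcal R_s=\sup_{f^*\in\mathcal F_s}\E\big[\|\hat f-f^*\|^2\one_{\cE}\big].
\]

\begin{theorem}\label{thm:law}
Under Assumptions~\ref{as:basis}--\ref{as:size}, let $G^\gamma\le N$ and let $s$ be admissible. Then
\[
R^{-2s}+\frac{R^n}N+\frac N{mG}+\frac N{G^n}\ \lesssim\ \mathcal R_s\ \lesssim\ R^{-2s}+\frac{R^n}N+\frac N{mG}+\frac{N\log N}{G^n}.
\]
\end{theorem}

\textbf{Proof Sketch.} Add the test point to the sample. The leave-one-out formula~\cite{rippa} expresses the error through the inverse Gram matrix. The bias is then controlled by Lemmas~\ref{lem:gram} and~\ref{lem:approx}. The variance is controlled by the off-diagonal part of the inverse, which is small by Lemma~\ref{lem:spectrum}. For the lower bound, a linear method that reproduces $d$ orthonormal functions has variance $\gtrsim d/N$, and a frequency well above $R$ cannot be reproduced with coefficients of squared norm $O(N)$. The lower bound $N/(mG)$ is an instance of a general bound for linear interpolation~\cite{muthukumar,holzmuller}. We derive it from the trace identity emphasized in~\cite{simon}.

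The left side in Theorem~\ref{thm:law} is at least $N^{-2s/(2s+n)}$, which is much larger than $1/N$. By Theorem~\ref{thm:sgd} and Markov's inequality, the upper bound therefore holds in probability for the trained network $f_\infty$. For GD with bounded noise, \eqref{eq:lazy} can be imposed uniformly over the labels, and both bounds then hold for $f_\infty$ as stated.

\begin{corollary}\label{cor:minimax}
In Theorem~\ref{thm:law}, let $B$ be a B-spline and let $n\ge3$. Then
\[
\mathcal R_s\simeq\Big(\frac GN\Big)^{\frac{2s}{n-1}}+\Big(\frac N{G^n}\Big)^{\frac1{n-1}}+\frac N{mG}.
\]
In particular, $\mathcal R_s\simeq N^{-2s/(2s+n)}$ if and only if
\[
G\simeq N^{\frac{2s+1}{2s+n}}\qquad\text{and}\qquad m\gtrsim N^{1-\frac1{2s+n}} .
\]
These choices satisfy Assumption~\ref{as:size}.
\end{corollary}

The rate $N^{-2s/(2s+n)}$ is the classical minimax rate under Gaussian noise~\cite{stone}. It is attained here with fewer neurons than samples, and without a penalty or early stopping. By contrast, ReLU tangent kernels of fixed depth are inconsistent when trained to interpolation~\cite{haas}. This comparison is between two lazy regimes; it is not a lower bound for all MLPs.

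For general bases we obtain an exact criterion.

\begin{theorem}\label{thm:iff}
Let $N\to\infty$, with $m$ and $G$ depending on $N$, under Assumptions~\ref{as:basis}--\ref{as:size}. Then $\|\hat f-f^*\|\to0$ in probability for every measurable $f^*$ with $|f^*|\le1$ if and only if
\[
G^{2\ell+1}/N\to0 .
\]
If $G^{2\ell+1}/N\to\infty$, which is automatic when $n\le2\ell+1$, then $\langle\hat f,f^*\rangle\to0$ in probability for every such $f^*$.
\end{theorem}

In the last case the network fits every label and predicts no better than the zero function. Since $N/G^n=(R^n/N)^{(n-\gamma)/\gamma}$, Theorems~\ref{thm:law} and~\ref{thm:iff} give the following classification.
\begin{center}
\begin{tabular}{ll}
\hline
Dimension & Best behavior under Assumption~\ref{as:size}\\
\hline
$n\le2\ell+1$ & nothing is learned\\
$2\ell+1<n<4\ell+2$ & consistent, but polynomially slower than minimax\\
$n=4\ell+2$ & minimax up to a logarithm\\
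$n>4\ell+2$ & minimax\\
\hline
\end{tabular}
\end{center}
The degree of the spline affects only the constants.

\section{Physics-Informed KANs}\label{sec:pde}
Differentiating a B-spline twice produces two vanishing moments. This suggests that the relevant ratio for a second-order equation is $N/G^5$. We prove the negative half of this prediction for the operator considered in~\cite{gaotan},
\[
\mathcal Du=\partial_1u-\sum_{i,j\ge2}h_{i,j}\,\partial_i\partial_ju-\sum_{i\ge2}g_i\,\partial_iu-lu .
\]
We assume that the coefficients are bounded and that $(h_{i,j})$ is uniformly positive definite. Constants may now depend on these bounds. The collocation equations are $\mathcal Df(\bx_i)=v(\bx_i)$ at interior points and $f(\bx_i)=0$ at boundary points, where $|v|\le1$.

\begin{theorem}\label{thm:pde}
Let Assumption~\ref{as:basis} hold with $s_0\ge2$ and $\ell=0$, and let $B$ and the $\tilde b_j$ be $C^2$. Take any $N$ collocation points at mutual distances greater than $D/G$, and let $m\ge\max\{G,N\log^2N\}$. On an event $\cE'$ of probability at least $1-1/N$, the collocation equations have a solution $f_{\bc}$. The solution $\hat f$ with the smallest $\|\bc\|$ satisfies
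\[
\E\big[\|\hat f\|^2\one_{\cE'}\big]\lesssim N/G^5\lesssim G^{n-5}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:pde}. With $\kappa=0$ and a small step size, GD on the physics-informed loss is a linear least-squares iteration started at zero, so it converges to this $\hat f$. For $n\le4$, which covers time and up to three space variables, the training loss thus vanishes while the network tends to zero, whatever the source term is. The outer grid should therefore not be much finer than the collocation spacing.

\section{Conclusion and Future Works}
On fine grids, the three design choices of a two-layer KAN have distinct roles. The grid size sets the strength of an implicit ridge penalty. The width controls the noise term $N/(mG)$. The vanishing moments of the basis decide in which dimensions learning is possible.

Several cases remain open. The minimax statement covers $s\le(n-\gamma)/2$, and smoother targets may require an outer basis with several scales. The bounds in Theorem~\ref{thm:law} can differ by a logarithm outside the setting of Corollary~\ref{cor:minimax}. We have not treated coarse outer grids, growing inner grids, or inner functions that move substantially during training.

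\appendix
\section{Proofs for Section~\ref{sec:opt}}\label{app:opt}
We use the matrix Chernoff inequality in the following form~\cite[Lemmas 3.4 and 5.8]{tropp}. For independent random matrices $0\preceq\bY_i\preceq\bI$ and $t\in\R$,
\begin{equation}\label{eq:tropp}
\E\tr\exp\Big(t\sum_i\bY_i\Big)\le\tr\exp\Big((e^t-1)\sum_i\E\bY_i\Big).
\end{equation}
Taking $t=-1$ shows that $m$ independent matrices of size $N'$, with $0\preceq\bY_q\preceq\Lambda\bI$ and $\E\bY_q\succeq c\bI$, satisfy
\begin{equation}\label{eq:chernoff}
\Pb\Big(\frac1m\sum_q\bY_q\not\succeq\frac c2\bI\Big)\le N'e^{-cm/(8\Lambda)}.
\end{equation}

Let $\bm\xi(\bx)=(\tilde b_j(x_p))_{p,j}$, so that $z_q=\langle\ba_q,\bm\xi\rangle$. By Assumption~\ref{as:basis}, there are vectors $\bm e_0,\dots,\bm e_n$ with $\langle\bm e_0,\bm\xi(\bx)\rangle=1$ and $\langle\bm e_p,\bm\xi(\bx)\rangle=x_p$ on $\Omega$. In particular,
\begin{equation}\label{eq:bilip}
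\|\bm\xi(\bx)-\bm\xi(\bx')\|\simeq|\bx-\bx'|\qquad(\bx,\bx'\in\Omega).
\end{equation}
Only $O(1)$ coordinates of $\bb(z)$ are nonzero, so $\bb$ is $CG$-Lipschitz.

\subsection{Proof for Lemma~\ref{lem:regular}}
Let $\bv_1,\dots,\bv_n$ be independent and uniform in a small ball of $\R^{nn_d}$ centered at zero. Put $\Psi_p(\bx)=x_p+\langle\bv_p,\bm\xi(\bx)\rangle$. If the ball is small enough, $\Psi$ has the stated properties. On $\Omega$, the function $\beta+\langle\bt,\Psi\rangle$ is the neuron with coefficient vector
\[
\beta\bm e_0+\sum_p\theta_p(\bm e_p+\bv_p).
\]
This vector is bounded. It also has a bounded density: condition on $\bt$, choose $p$ with $|\theta_p|\ge n^{-1/2}$, and condition on everything except $\bv_p$. Hence the standard Gaussian law is at least $p_0$ times its law for some $p_0>0$. This gives the mixture representation.

The map $\Psi$ is a bijection of $\R^n$ with a $2$-Lipschitz inverse, and $\Psi(\Omega)$ lies in the ball of radius $\sqrt n+1$. Part (a) follows.

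For (b), choose $T_0$ so large that $b_k(\beta+\langle\bt,X\rangle)=0$ whenever $|\beta|>T_0$ and $|X|\le\sqrt n+1$. For such $X$ and $X'$, Plancherel's identity in $\beta$ gives
\begin{align*}
\E\big\langle\bb(\beta+\langle\bt,X\rangle),\bb(\beta+\langle\bt,X'\rangle)\big\rangle
&=\frac{2G+1}{4\pi T_0G^2}\,\E\int|\widehat B(\omega/G)|^2e^{i\omega\langle\bt,X-X'\rangle}d\omega\\
&=\int e^{i\langle\zeta,X-X'\rangle}\nu(\zeta)\,d\zeta .
\end{align*}
In the last step we put $\zeta=\omega\bt$. In polar coordinates,
\[
\nu(\zeta)\simeq G^{-1}|\zeta|^{1-n}J(|\zeta|/G),\qquad J(t)=\int_{t/2}^t|\widehat B(v)|^2\,\frac{dv}v .
\]
Since $\widehat B$ is analytic and nonzero, $J$ is positive and continuous on $(0,\infty)$. Near zero, $J(t)\simeq t^{2\ell}$. Let $B^{(j)}$ be the first derivative of $B$ that has a jump. Integration by parts gives $\widehat B(v)=(iv)^{-j-1}P(v)+O(v^{-j-2})$, where $P$ is a nonzero finite sum of complex exponentials. The mean of $|P|^2$ over $[t/2,t]$ has a positive limit, so $J(t)\gtrsim t^{-2j-2}$ for large $t$. Thus, for some $M$,
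\[
\nu(\zeta)\gtrsim G^{-n}(|\zeta|/G)^{\gamma-n}(1+|\zeta|/G)^{-M}.
\]
Fourier inversion and the Cauchy--Schwarz inequality now give, for all finite sums over points of the ball,
\[
\Big|\sum_iv_iu(X_i)\Big|^2\lesssim\|u\|_G^2\ \E\Big\|\sum_iv_i\bb(\beta+\langle\bt,X_i\rangle)\Big\|^2 .
\]
The Riesz representation theorem, on the closed span of the random vectors $\bb(\beta+\langle\bt,X\rangle)$, yields $\bg$. \qed

\subsection{Proof for Lemma~\ref{lem:weights}}
If $n\ge3$, then $1/n\ge4/n-1$, so the lower bound on $G$ gives $(N^2\log N)^{2/n}G^{-2}\le N/G$. If $n=2$, this quantity equals $(N/G)^2\log N$. In both cases Assumption~\ref{as:size} implies
\begin{equation}\label{eq:width}
\bar w<N^2,\qquad m\gtrsim\big(N/G+\bar w\log^2N\big)\log^{3/2}N .
\end{equation}

Let $\phi(\bx,\bx')=\min\{N^2,(A/(G|\bx-\bx'|))^2\}$ if $|\bx-\bx'|\le D/G$, and let $\phi=1$ otherwise. Then $\tilde w_i\le\prod_{j\ne i}\phi(\bx_i,\bx_j)$. Uniformly in $\bx$,
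\begin{equation}\label{eq:factor}
\int\big(\phi(\bx,\bx')^{n/2}-1\big)\mu(\bx')\,d\bx'\lesssim G^{-n}\int_{|X|\le D}\min\{N^n,(A/|X|)^n\}\,dX\lesssim\frac{\log N}{G^n}.
\end{equation}
By independence, $\E[\tilde w_i^{n/2}\mid\bx_i]\le e^{C\rho}$. This gives the first claim. A sample that is not isolated has $\tilde w_i\ge4$, and the others have $\tilde w_i=1$. Hence $\E[\tilde w_i^{n/2}\one_{i\text{ not isolated}}]\lesssim\rho$, which gives the second claim. Finally, by Markov's inequality and a union bound,
\[
\Pb(\max_iw_i>\bar w)\lesssim N\rho\,\bar w^{-n/2}\le(\log N)^{-n/4}.\tag*{\qed}
\]

\subsection{Proof for Lemma~\ref{lem:gram}}
For a regular neuron $z$, let $\bY$ be the matrix with entries $\sqrt{w_iw_j}\,\langle\bb(z(\bx_i)),\bb(z(\bx_j))\rangle$.

\emph{Step 1: $\E_z\bY\succeq c\bI$ for any distinct inputs.} Condition on $\Psi$ and put $X_i=G\Psi(\bx_i)$. Then $|X_i-X_j|$ is between $\frac12$ and $\frac32$ times $G|\bx_i-\bx_j|$. So the unit balls around $X_i$ and $X_j$ meet only if $i\sim j$. Let $n_i$ be the number of neighbors of $i$, and define
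\[
P_i(X)=\prod_{j\sim i}\frac{\langle X-X_j,X_i-X_j\rangle}{|X_i-X_j|^2}.
\]
Let $Q_i$ be the $\gamma$-fold antiderivative of $P_i$ in the first variable, based at the first coordinate of $X_i$.

The annulus $\frac12\le|X-X_i|\le1$ contains an open shell of width $1/(2n_i+2)$ with no $X_j$ in it. Take a smooth radial cutoff that falls from $1$ to $0$ in the middle third of this shell, and let $U_i$ be its product with $Q_i$. Then $\partial_1^\gamma U_i(X_j)=\delta_{ij}$ for all $j$.

Fix an integer $M'\ge(n+\gamma+M)/2$. On the unit ball around $X_i$, the $j$th factor of $P_i$ has $C^{M'}$ norm at most $C/(G|\bx_i-\bx_j|)$. The cutoff has $C^{M'}$ norm at most $C(1+n_i)^{M'}$. Since $1+n_i\le2^{n_i}$, a large enough choice of $A$ gives $(1+n_i)\|U_i\|_{H^{M'}}^2\lesssim w_i$.

Given a vector $\bv$, put $U=\sum_iv_iw_i^{-1/2}U_i$. Only neighbors have overlapping supports, so
\[
\|U\|_{H^{M'}}^2\lesssim\sum_i(1+n_i)\,v_i^2w_i^{-1}\|U_i\|_{H^{M'}}^2\lesssim\|\bv\|^2 .
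\]
The function $u(X)=(\partial_1^\gamma U)(GX)$ satisfies
\[
\|u\|_G^2\le\int|\widehat U(\zeta)|^2|\zeta|^{n+\gamma}(1+|\zeta|)^Md\zeta\lesssim\|\bv\|^2 .
\]
By Lemma~\ref{lem:regular}(b) and the Cauchy--Schwarz inequality,
\[
\|\bv\|^2=\sum_iv_i\sqrt{w_i}\,u(\Psi(\bx_i))\lesssim\|\bv\|\,\big(\bv^\top\E[\bY\mid\Psi]\,\bv\big)^{1/2}.
\]
Averaging over $\Psi$ proves the claim.

\emph{Step 2: the norm of $\bY$.} Fix a regular neuron, and let $\Omega_k=\{\bx\in\Omega:b_k(z(\bx))\ne0\}$. The Cauchy--Schwarz inequality and $\|\bb\|\le1$ give
\[
\|\bY\|\le\max_k\sum_{i:\,\bx_i\in\Omega_k}w_i .
\]
We claim that, for $\Lambda=C(N/G+\bar w\log^2N)$,
\begin{equation}\label{eq:load}
\Pb_{\text{inputs}}\big(\max_iw_i\le\bar w,\ \|\bY\|>\Lambda\big)\le N^{-40}.
\end{equation}

Divide $\Omega$ into cubes of side $1/G$. Samples in the same cube are neighbors. So if $\max_iw_i\le\bar w$, a cube contains at most $1+\log_4\bar w$ samples, of total weight at most $\bar Z=C\bar w\log N$.

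Continue the i.i.d.\ input sequence, and let $\Pi$ consist of its first $\mathrm{Poisson}(2N)$ terms. This is a Poisson process of intensity $2N\mu$. It contains the sample except with probability $e^{-cN}$. For a cube $Q$, let $Z_Q$ be the minimum of $\bar Z$ and the sum of the truncated weights $\tilde w$, computed in $\Pi$, of the points of $\Pi\cap Q$. Adding points increases weights. So $Z_Q$ bounds the total sample weight in $Q$ whenever $\Pi$ contains the sample and $\max_iw_i\le\bar w$.

By the Mecke formula, the exponential formula for Poisson products, and~\eqref{eq:factor}, we have $\E Z_Q\lesssim NG^{-n}e^{C\rho}$. The variable $Z_Q$ depends only on the points within distance $D/G$ of $Q$. Hence the cubes fall into $O(1)$ classes, within each of which the $Z_Q$ are independent. Since $z$ is $3$-Lipschitz, Lemma~\ref{lem:regular}(a) shows that $\Omega_k$ meets $O(G^{n-1})$ cubes. The sum of their $Z_Q$ therefore has mean $O(N/G)$.

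A sum of independent variables in $[0,\bar Z]$ exceeds $t$ with probability at most $2^{-t/\bar Z}$, once $t$ is at least six times its mean. Apply this in each class, and take a union bound over the $2G+1\le3N^2$ values of $k$. This proves~\eqref{eq:load}.

\emph{Step 3: concentration.} By~\eqref{eq:load}, Fubini's theorem and Markov's inequality, the following holds outside a set of inputs of probability $N^{-30}$: if $\max_iw_i\le\bar w$, then $\Pb_z(\|\bY\|>\Lambda)\le N^{-10}$. For such inputs we always have $\|\bY\|\le N^4$. Step 1 therefore gives $\E_z[\bY\one_{\|\bY\|\le\Lambda}]\succeq\frac c2\bI$. Moreover,
\[
\bW^{1/2}\bK\bW^{1/2}\succeq\frac1m\sum_q\bY_q\,\one_{q\text{ regular},\ \|\bY_q\|\le\Lambda}.
\]
Each summand has mean at least $\frac{cp_0}2\bI$, and $m\gtrsim\Lambda\log^{3/2}N$ by~\eqref{eq:width}. Now apply~\eqref{eq:chernoff}. \qed

\subsection{Proof for Theorem~\ref{thm:sgd}}
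We use a stopping time, as in~\cite{gaotan}, and a potential that includes the path length, as in~\cite{oymak}. We may assume $\cL(0)>0$.

Let $f_t$, $\bp_t$ and $\bm r_t=(f_t(\bx_i)-y_i)_i$ be the network, features and residual at time $t$. Put $U_t=\bm r_t^\top\bK^{-1}\bm r_t$. Since $N\lambda\bI\preceq\bK\preceq N\bI$,
\[
\cL(t)\le U_t\le\cL(t)/\lambda .
\]
Define
\[
\Delta_t=2\eta\,\tilde\cL(t)^{1/2},\qquad S_t=\sum_{j<t}\Delta_j,\qquad\bar S=\frac{4\sqrt{\cL(0)}}{\delta\lambda},\qquad\tau=\min\{t:S_t>\bar S\}.
\]
The features are $\Gamma$-Lipschitz in $\ba$, with $\Gamma=CG/\sqrt m$. Thus
\[
\|\bc(t+1)-\bc(t)\|\le\Delta_t,\qquad\|\ba(t+1)-\ba(t)\|\le\kappa\Gamma\|\bc(t)\|\Delta_t .
\]
Set $\epsilon=\kappa\Gamma^2\bar S^2$. Condition~\eqref{eq:lazy} gives $\epsilon\le\lambda/40$ and $10\epsilon\bar S\le\lambda$.

Let $t<\tau$. Then $\|\bc(t)\|\le\bar S$ and $\|\bp_t(\bx)-\bp(\bx)\|\le\epsilon$. Since $\lambda\le1/N$, we also have $\Delta_t\le\bar S+\max_i|y_i|\le2\bar S$, so $\|\bc(t+1)\|\le3\bar S$. Let $\bg_t$ be the vector that equals $\bm r_t$ divided by the batch size on the batch, and vanishes elsewhere. Then $\|\bg_t\|_1^2\le\tilde\cL(t)=\langle\bg_t,\bm r_t\rangle$. From
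\[
f_{t+1}-f_t=\langle\bp_t,\bc(t+1)-\bc(t)\rangle+\langle\bp_{t+1}-\bp_t,\bc(t+1)\rangle
\]
we obtain
\begin{equation}\label{eq:step}
f_{t+1}-f_t=-2\eta\,\bm k(\cdot)^\top\bg_t+\chi_t,\qquad\sup_\Omega|\chi_t|\le5\epsilon\Delta_t .
\end{equation}

Without $\chi_t$, the new value of the potential would be
\[
U_t-4\eta\tilde\cL(t)+4\eta^2\bg_t^\top\bK\bg_t\le U_t-2\eta\tilde\cL(t).
\]
The vector $(\chi_t(\bx_i))_i$ has $\bK^{-1}$-norm at most $5\epsilon\Delta_t/\sqrt\lambda$. Hence
\[
U_{t+1}\le U_t-2\eta\tilde\cL(t)+20\epsilon\eta\big(U_t\tilde\cL(t)/\lambda\big)^{1/2}+100\epsilon^2\eta^2\tilde\cL(t)/\lambda .
\]
Let $\E_t$ denote the expectation over the batch at time $t$. Using $\epsilon\le\lambda/40$, we get
\begin{equation}\label{eq:descent}
\E_tU_{t+1}\le U_t-\eta\cL(t)\le(1-\eta\lambda)U_t .
\end{equation}
By concavity of the square root,
\[
\E_t\sqrt{U_{t+1}}\le\sqrt{U_t}-\tfrac\eta2\sqrt{\lambda\cL(t)}\le\sqrt{U_t}-\tfrac14\sqrt\lambda\,\E_t\Delta_t .
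\]
So $\sqrt{U_t}+\frac14\sqrt\lambda\,S_t$, stopped at $\tau$, is a supermartingale. It follows that $\E S_{t\wedge\tau}\le4\sqrt{U_0/\lambda}\le\delta\bar S$. Thus $\mathcal A=\{\tau=\infty\}$ has probability at least $1-\delta$. For GD this event is deterministic, so it holds. Iterating~\eqref{eq:descent} gives the stated rate.

On $\mathcal A$ the parameter increments are summable, so the parameters converge. By the rate, the limiting loss is zero almost surely. Summing~\eqref{eq:step} gives $f_\infty=\bm k(\cdot)^\top\bm\alpha+\chi$ with $\sup|\chi|\le5\epsilon\bar S$. Since $f_\infty$ interpolates the data,
\[
f_\infty-\hat f=\chi-\bm k(\cdot)^\top\bK^{-1}(\chi(\bx_i))_i .
\]
As $\bm k(\bx)^\top\bK^{-1}\bm k(\bx)\le1$, this difference is at most $10\epsilon\bar S/\sqrt\lambda\le\sqrt\lambda\le N^{-1/2}$ in absolute value. \qed

\section{Proofs for Section~\ref{sec:risk}}\label{app:risk}
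On $\cE_0$ we have $\|\hat\bc\|^2\le c_0^{-1}\sum_i\tilde w_iy_i^2$. By Lemma~\ref{lem:weights},
\begin{equation}\label{eq:norm}
\E\big[\|\hat\bc\|^2\one_{\cE_0}\big]\lesssim N .
\end{equation}

\subsection{Proof for Lemma~\ref{lem:approx}}
The map $\Psi^{-1}$ is bi-Lipschitz, and its derivatives of orders $1,\dots,s_0$ are uniformly bounded. By the chain rule and interpolation between $L^2$ and $H^{s_0}$, we have $\|F\circ\Psi^{-1}\|_{H^s}\lesssim\|F\|_{H^s}$.

Let $u_\Psi$ be the part of $F\circ\Psi^{-1}$ with frequencies $|\zeta|\le R$. Since $R\le G$ and $2s\le n-\gamma$,
\[
\|u_\Psi\circ\Psi-F\|^2\lesssim R^{-2s}\|F\|_{H^s}^2,\qquad
\|u_\Psi\|_G^2\lesssim G^\gamma R^{n-\gamma-2s}\|F\|_{H^s}^2=NR^{-2s}\|F\|_{H^s}^2 .
\]
For a regular neuron $q$, let $\bg_q$ represent $u_{\Psi_q}$ as in Lemma~\ref{lem:regular}(b), and put $\bc_q^\circ=\bg_q/(p_0\sqrt m)$. For the other neurons put $\bc_q^\circ=\bm0$. Then $\E\|\bc^\circ\|^2\lesssim NR^{-2s}\|F\|_{H^s}^2$.

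The function $f_{\bc^\circ}$ is an average of $m$ i.i.d.\ functions with mean $\E[u_\Psi\circ\Psi]$. Each point activates $O(1)$ basis functions of a regular neuron. By Lemma~\ref{lem:regular}(a), each of these is active on a set of volume $O(1/G)$. Hence $\|\langle\bg_q,\bb(z_q)\rangle\|^2\lesssim\|\bg_q\|^2/G$, and
\[
\E\|f_{\bc^\circ}-\E f_{\bc^\circ}\|^2\lesssim\frac N{mG}\,R^{-2s}\|F\|_{H^s}^2 .
\]
Since $mG\ge N$, the lemma follows. \qed

\subsection{Proof for Lemma~\ref{lem:spectrum}}
Split a Gaussian coefficient vector into its component along $\bm e_0$ and the orthogonal component. This writes $z(\bx)=\beta'+t(\bx)$, where $\beta'$ is independent of $t$ and has a bounded density. In
\[
\langle v,Tv\rangle=\sum_k\E\Big(\int_\Omega v(\bx)\,b_k(\beta'+t(\bx))\,d\bx\Big)^2,
\]
replace that density by its upper bound and apply Plancherel's identity in $\beta'$. We obtain
\[
T\preceq\bar T:=C\int_0^\infty h(\omega)\,\Gamma_\omega\,d\omega,\qquad h(\omega)=G^{-1}|\widehat B(\omega/G)|^2,
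\]
where $\Gamma_\omega$ has kernel $\exp(-\omega^2\|\bm\xi(\bx)-\bm\xi(\bx')\|^2/2)$.

We have $\int h\lesssim1$, and $h(\omega)\lesssim G^{-\gamma}\omega^{\gamma-1}$ for $\omega\le G$. Each $\Gamma_\omega$ is positive with trace $1$. By~\eqref{eq:bilip} and Schur's test, $\|\Gamma_\omega\|\lesssim\omega^{-n}$. Consequently $\tr(\Gamma_\omega\Gamma_{\omega'})\lesssim\max(\omega,\omega')^{-n}$.

Let $\bar S$ and $\bar E$ be the parts of $\bar T$ with $\omega\le r$ and $\omega>r$. Then $\tr\bar S\lesssim(r/G)^\gamma$, and
\[
\|\bar E\|\lesssim G^{-\gamma}\int_r^G\omega^{\gamma-n-1}d\omega+G^{-n},\qquad
\tr\bar E^2\lesssim G^{-2\gamma}\int_r^G\omega^{2\gamma-n-1}d\omega+G^{-n}.
\]
For every fixed real $a$, we have $\int_r^G\omega^{a-1}d\omega\lesssim r^a+G^a\log G$. So $\bar S$ and $\bar E$ obey the stated bounds. Since $0\preceq T\preceq\bar T$, there is a contraction $V$ with $T^{1/2}=V\bar T^{1/2}$. Take $S=V\bar SV^*$ and $E=V\bar EV^*$.

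Finally, $K(\bx,\bx')$ is an average of $m$ i.i.d.\ terms bounded by $1$. A term vanishes unless $|z(\bx)-z(\bx')|\le C/G$. By~\eqref{eq:bilip}, this event has probability $\lesssim1/(G|\bx-\bx'|)$. The function $1/|\bx-\bx'|$ is integrable on $\Omega^2$ because $n\ge2$. \qed

\subsection{Proof for Lemma~\ref{lem:near}}
Condition on the initialization. Let $\bm\Sigma=\int_\Omega\bp\bp^\top$, and let $\bm\Sigma_i$ be $G^n$ times the same integral restricted to $|\bx-\bx_i|\le D/G$. Then $\tr\bm\Sigma_i\le C$ and $\E\bm\Sigma_i\preceq C\bm\Sigma$. The independent positive matrices
\[
\bY_i=C^{-1}(N\bm\Sigma+\bI)^{-1/2}\,\bm\Sigma_i\,(N\bm\Sigma+\bI)^{-1/2}
\]
have trace at most $1$, and $\sum_i\E\bY_i\preceq\bI$. Use~\eqref{eq:tropp} with $t=1$ and subtract $\tr\bI$ from both sides. This gives $\E\tr(\exp(\sum_i\bY_i)-\bI)\le5N$. By Markov's inequality, $\|\sum_i\bY_i\|\le3\log N$ with probability at least $1-1/N$. On this event,
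\[
\int_{\mathcal N}f_{\bc}^2\le G^{-n}\sum_i\bc^\top\bm\Sigma_i\bc\lesssim\frac{\log N}{G^n}\big(N\|f_{\bc}\|^2+\|\bc\|^2\big).\tag*{\qed}
\]

\subsection{Proof for Lemma~\ref{lem:upper}}
\emph{Step 1: reduction to isolated test points.} The set $\mathcal N$ has volume $\lesssim\rho$. On $\cE$, Lemma~\ref{lem:near} therefore gives
\[
\int_{\mathcal N}(\hat f-f^*)^2\lesssim\rho\,\big(\|\hat f-f^*\|^2+1+\|\hat\bc\|^2/N\big).
\]
The first term on the right can be absorbed, since $\rho\le1/\log N$. Let $\bx_0$ be an independent input. By~\eqref{eq:norm},
\[
\E\big[\|\hat f-f^*\|^2\one_{\cE}\big]\lesssim\rho+\E\big[(\hat f-f^*)(\bx_0)^2\,\one_{\cE_0}\one_{\bx_0\notin\mathcal N}\big].
\]

\emph{Step 2: leave-one-out.} From now on, weights and neighbors refer to $\bx_0,\dots,\bx_N$. Let $\bK_+$ be the Gram matrix of these points and $\cE_+$ the corresponding event $\cE_0$. Let $I$ be the set of isolated indices and $J$ its complement.

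An isolated $\bx_0$ does not change the other weights. By Lemma~\ref{lem:gram}, the event $\cE_0\cap\{0\in I\}\setminus\cE_+$ has probability at most $N^{-20}$. On it, the squared error averaged over the noise is $O(N\bar w)=O(N^3)$. Its contribution is thus $O(N^{-17})$. If $\sigma>0$, this is dominated by $\sigma^2R^n/N$. To cover $\sigma=0$ as well, note that the exponents $40$, $30$ and $20$ in the proof of Lemma~\ref{lem:gram} can all be increased by any fixed amount, by enlarging the constant in $\Lambda$. Increasing them by $2n$ makes the contribution $O(N^{-2n})=O(\rho)$.

On $\cE_+$, put $\bT=\bK_+^{-1}$ and $\bm f=(f^*(\bx_i))_{i=0}^N$. Block inversion gives
\[
f^*(\bx_0)-\hat f(\bx_0)=\frac1{\Theta_{00}}\Big((\bT\bm f)_0+\sum_{j\ne0}\Theta_{0j}\varepsilon_j\Big),
\]
and $\Theta_{00}\ge1/K(\bx_0,\bx_0)\ge1$. Averaging over the noise and using exchangeability, it remains to bound
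\begin{equation}\label{eq:loo}
\frac1{N+1}\,\E\Big[\one_{\cE_+}\Big(\sum_{i\in I}(\bT\bm f)_i^2+\sigma^2\sum_{i\in I}\sum_{j\ne i}\Theta_{ij}^2\Big)\Big].
\end{equation}
Let $\bm P_I$ be the coordinate projection onto $I$. Since $\bK_+\succeq c_0\bW^{-1}\succeq c_0\bm P_I$,
\begin{equation}\label{eq:theta}
\bT\preceq c_0^{-1}\bW,\qquad\bT\bm P_I\bT\preceq c_0^{-1}\bT .
\end{equation}

\emph{Step 3: bias.} Take $\bc^\circ$ from Lemma~\ref{lem:approx}, and let $\bm f^\circ=(f_{\bc^\circ}(\bx_i))_i$. By the minimum-norm property, $\bm f^{\circ\top}\bT\bm f^\circ\le\|\bc^\circ\|^2$. So~\eqref{eq:theta} gives
\[
\sum_{i\in I}(\bT\bm f)_i^2\lesssim\bm f^\top\bT\bm f\lesssim\|\bc^\circ\|^2+\sum_i\tilde w_i\,(f^*-f_{\bc^\circ})(\bx_i)^2 .
\]
By Lemmas~\ref{lem:weights} and~\ref{lem:approx}, this contributes $\lesssim\|f^*-F\|^2+R^{-2s}\|F\|_{H^s}^2$ to~\eqref{eq:loo}.

\emph{Step 4: variance.} By~\eqref{eq:theta}, the terms with $j\in J$ satisfy
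\[
\sum_{j\in J}\sum_{i\in I}\Theta_{ij}^2\lesssim\sum_{j\in J}\Theta_{jj}\lesssim\sum_{j\in J}\tilde w_j .
\]
The right side has expectation $O(N\rho)$.

For $j\in I$, let $\bm M=(\bT_{II})^{-1}$, and let $\bm\Delta$ be the diagonal part of $(\bK_+)_{II}$. Both matrices are at least $c_0\bI$. For a matrix $\bm Z$ with singular values $s_j$, put $\Phi(\bm Z)=\sum_j\min(1,s_j^2)$. This quantity is bounded by the rank, by the nuclear norm, and by the squared Frobenius norm. Weyl's inequalities give $\Phi(\bm Z+\bm Z')\le4\Phi(\bm Z)+4\Phi(\bm Z')$.

The matrix $\bm M^{-1}-\bm\Delta^{-1}=-\bm M^{-1}(\bm M-\bm\Delta)\bm\Delta^{-1}$ has norm at most $c_0^{-1}$. Its singular values are at most $c_0^{-2}$ times those of $\bm M-\bm\Delta$. Hence
\[
\sum_{i,j\in I,\ i\ne j}\Theta_{ij}^2\le\|\bm M^{-1}-\bm\Delta^{-1}\|_F^2\lesssim\Phi(\bm M-\bm\Delta).
\]

Apply Lemma~\ref{lem:spectrum} with $r=R$. The spectral expansion of $S$ defines a positive semidefinite kernel with $\int S(\bx,\bx)\,d\bx=\tr S$. Since $\bm M$ is a Schur complement of $\bK_+$, the matrix $\bm M-\bm\Delta$ is a sum of three terms:
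\begin{itemize}
\item a matrix of rank at most $|J|$;
\item the off-diagonal part of $(S(\bx_i,\bx_j))_{i,j\in I}$, of nuclear norm at most $2\sum_iS(\bx_i,\bx_i)$;
\item the off-diagonal part of $((K-S)(\bx_i,\bx_j))_{i,j\in I}$.
\end{itemize}
We have $K-S=(K-\E K)+E$ almost everywhere. Lemmas~\ref{lem:weights} and~\ref{lem:spectrum} now give
\[
\frac1N\,\E\big[\one_{\cE_+}\Phi(\bm M-\bm\Delta)\big]\lesssim\rho+\tr S+N\tr E^2+\frac N{mG}\lesssim\rho+\frac{R^n}N+\frac N{mG}.
\]
In the last step we used $(R/G)^\gamma=NG^{-2\gamma}R^{2\gamma-n}=R^n/N$. \qed

\subsection{Proof for Theorem~\ref{thm:law}}
The upper bound is Lemma~\ref{lem:upper}, with $F$ an extension of $f^*$.

For the lower bound, write $\hat f=\sum_iy_iL_i$, and let $\cP u=\sum_iu(\bx_i)L_i$ be the interpolant of noiseless data. The noise is independent of $\cE$ and of the $L_i$, so
\[
\E\big[\|\hat f-f^*\|^2\one_{\cE}\big]=\E\big[\|\cP f^*-f^*\|^2\one_{\cE}\big]+\sigma^2\mathcal V,\qquad
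\mathcal V=\E\Big[\one_{\cE}\sum_i\|L_i\|^2\Big].
\]
We may assume $\Pb(\cE)\ge1/2$.

Let $(e_j)$ be at most $d$ orthonormal continuous functions that are independent of the inputs. We have $\sum_j\langle e_j,\cP e_j\rangle=\sum_i\langle L_i,\sum_je_j(\bx_i)e_j\rangle$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:trace}
\E\Big[\one_{\cE}\sum_j\langle e_j,\cP e_j\rangle\Big]\lesssim(\mathcal VNd)^{1/2}.
\end{equation}

For an integer $r\ge1$, let $\mathcal C_r$ be the set of the $r^n$ normalized functions proportional to $\prod_p\cos(\pi k_px_p)$, with $0\le k_p<r$. They are orthonormal and bounded by $2^{n/2}$. Multiplying by a fixed smooth cutoff gives extensions of $H^s$ norm $\lesssim r^s$.

\emph{The term $N/(mG)$.} Let $(e_j)$ be an orthonormal basis of the space $\{f_{\bc}\}$, so that $d=m(2G+1)$ is allowed. On $\cE$, the map $\cP$ is a projection of rank $N$ on this space. Its trace is $N$, and~\eqref{eq:trace} gives $\mathcal V\gtrsim N/(mG)$.

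\emph{The term $N/G^n$.} Fix $i$. With probability at least $1/4$, the event $\cE$ holds, $i$ is isolated, and $\frac1m\sum_q\|\ba_q(0)\|^2\le C$. In that case the coefficient vector of $L_i$ has squared norm $(\bK^{-1})_{ii}\le c_0^{-1}$, so $L_i$ is $CG$-Lipschitz. Since $L_i(\bx_i)=1$, we get $\|L_i\|^2\gtrsim G^{-n}$. Summing over $i$ gives $\mathcal V\gtrsim N/G^n$.

\emph{The term $R^{-2s}$.} For fixed $e\in L^2(\Omega)$, we have $\langle e,\hat f\rangle=\langle\hat\bc,\int e\bp\rangle$ and $\E\|\int e\bp\|^2=\langle e,Te\rangle$. By~\eqref{eq:norm},
\begin{equation}\label{eq:corr}
\E\big[|\langle e,\hat f\rangle|\one_{\cE}\big]\lesssim\big(N\langle e,Te\rangle\big)^{1/2}.
\end{equation}
This also holds when $\sigma=0$. For $r\le G$, averaging over $\mathcal C_r$ and using Lemma~\ref{lem:spectrum} gives an $e\in\mathcal C_r$ with
\begin{equation}\label{eq:cos}
N\langle e,Te\rangle\le N\big(r^{-n}\tr S+\|E\|\big)\lesssim NG^{-\gamma}r^{\gamma-n}+\rho .
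\end{equation}
Take $r=\lceil C_1R\rceil$, which is at most $G$ for large $N$. The right side of~\eqref{eq:cos} is then at most $C_1^{\gamma-n}+\rho$. For a large constant $C_1$, inequality~\eqref{eq:corr} for the noiseless target $2^{-n/2}e$ gives $\E[|\langle e,\cP e\rangle|\one_{\cE}]\le1/4$. Hence $\E[\|\cP e-e\|\one_{\cE}]\ge1/4$. The target $f^*=cr^{-s}e$ lies in $\mathcal F_s$ for small $c$, and so $\mathcal R_s\gtrsim R^{-2s}$.

\emph{The term $R^n/N$.} Take $r=\lfloor c_1R\rfloor$ for a small constant $c_1$. If $r=0$, then $R$ is bounded, and $R^n/N\lesssim R^{-2s}$ is already covered. Otherwise, Lemma~\ref{lem:upper} with $\sigma=0$ gives
\[
\E\big[\|\cP e-e\|^2\one_{\cE}\big]\le C(c_1^{2s}+\rho)\le1/16\qquad\text{for all }e\in\mathcal C_r .
\]
Thus $\E[\langle e,\cP e\rangle\one_{\cE}]\ge1/4$ for each of these $r^n$ functions. By~\eqref{eq:trace}, $\mathcal V\gtrsim r^n/N\gtrsim R^n/N$. \qed

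\subsection{Proof for Corollary~\ref{cor:minimax}}
Here $\gamma=1$, so $R^n/N=(N/G^n)^{1/(n-1)}$. Since $N/G^n\le\log^{-2}N$ and $n\ge3$, we have $\rho\le(N/G^n)^{1/2}\le R^n/N$. The two bounds in Theorem~\ref{thm:law} therefore match.

The first two terms are both $O(N^{-2s/(2s+n)})$ exactly when $R\simeq N^{1/(2s+n)}$. This is the stated condition on $G$. The third term then gives the condition on $m$. For these choices, both $G^n/N$ and $mG/N$ grow at least as a positive power of $N$, so Assumption~\ref{as:size} holds. \qed

\subsection{Proof for Theorem~\ref{thm:iff}}
Suppose that $G^\gamma/N\to0$. Then $R\to\infty$, while $\rho$, $N/(mG)$ and $R^n/N=(N/G^n)^{\gamma/(n-\gamma)}$ tend to zero. Apply Lemma~\ref{lem:upper} with $s=1/2$ and with $F\in C_c^\infty(\R^n)$ arbitrarily close to $f^*$ in $L^2(\Omega)$. Since $\Pb(\cE)\to1$, consistency follows.

Inequalities~\eqref{eq:corr} and~\eqref{eq:cos} did not use $G^\gamma\le N$. Suppose that $G^\gamma/N\to\infty$, which follows from Assumption~\ref{as:size} when $\gamma\ge n$. Lemma~\ref{lem:spectrum} with $r=1$ gives $N\|T\|\lesssim N/G^\gamma+\rho\to0$. By~\eqref{eq:corr} with $e=f^*$, we have $\langle\hat f,f^*\rangle\to0$ in probability.

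It remains to consider $\gamma<n$ with $G^\gamma\ge cN$ along a subsequence. Take a large constant $r$ in~\eqref{eq:cos}, and pass to a further subsequence on which the chosen $e\in\mathcal C_r$ is the same. For $f^*=2^{-n/2}e$, inequality~\eqref{eq:corr} and Markov's inequality show that $|\langle e,\hat f\rangle|\le2^{-n/2-1}$ with probability at least $1/4$. On that event, $\|\hat f-f^*\|\ge2^{-n/2-1}$. \qed

\section{Proof for Section~\ref{sec:pde}}\label{app:pde}
\subsection{Proof for Theorem~\ref{thm:pde}}
Define $\Lambda_if=G^{-2}\mathcal Df(\bx_i)$ at interior points and $\Lambda_if=f(\bx_i)$ at boundary points. For a regular neuron, let $\bY$ be the Gram matrix of the vectors $\Lambda_i(\bb\circ z)$. These vectors have bounded norm, so $\|\bY\|\lesssim N$.

We claim that $\E\bY\succeq c\bI$. Condition on $\Psi$ and put $X_i=G\Psi(\bx_i)$. The unit balls around the $X_i$ are disjoint. Let $\phi$ be a smooth function supported in the unit ball and equal to $1$ near zero. At a boundary point, put $U_i(X)=\phi(X-X_i)$. At an interior point, put
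\[
U_i(X)=-\frac{(X-X_i)_2^2\,\phi(X-X_i)}{2\sum_{j,k\ge2}(h_{j,k}\,\partial_j\Psi_2\,\partial_k\Psi_2)(\bx_i)},
\]
where $(X-X_i)_2$ is the second coordinate. The denominator is bounded below because $\partial_2\Psi_2\ge1/2$. The numerator and its gradient vanish at $X_i$. Hence $\Lambda_j(U_i\circ G\Psi)=\delta_{ij}$ for all $i$ and $j$.

Given a vector $\bv$, let $u(X)=\sum_iv_iU_i(GX)$. Since $\gamma=1$ and the supports are disjoint, $\|u\|_G\lesssim\|\bv\|$. Apply Lemma~\ref{lem:regular}(b) and differentiate under the expectation, which is justified because $B$ and $\Psi$ are $C^2$. We obtain
\[
\|\bv\|^2=\sum_iv_i\Lambda_i(u\circ\Psi)=\E\Big[\Big\langle\bg,\sum_iv_i\Lambda_i(\bb\circ z)\Big\rangle\,\Big|\,\Psi\Big]\lesssim\|\bv\|\,\big(\bv^\top\E[\bY\mid\Psi]\,\bv\big)^{1/2}.
\]
This proves the claim.

By~\eqref{eq:chernoff} and $m\ge N\log^2N$, the Gram matrix of the vectors $\Lambda_i\bp$ is at least $c\bI$ on an event $\cE'$ of probability at least $1-1/N$. The rescaled collocation equations have right-hand sides bounded by $G^{-2}$. On $\cE'$ they are therefore solvable, and the smallest solution has $\|\hat\bc\|^2\lesssim N/G^4$.

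Let $T_m$ be the integral operator with kernel $K$. Then $\|\hat f\|^2\le\|T_m\|\,\|\hat\bc\|^2$. By Lemma~\ref{lem:spectrum} with $r=1$, and since $m\ge G$,
\[
\E\|T_m\|\le\|T\|+\Big(\iint\mathrm{Var}\,K\Big)^{1/2}\lesssim\frac1G+\frac1{\sqrt{mG}}\lesssim\frac1G .
\]
Thus $\E[\|\hat f\|^2\one_{\cE'}]\lesssim N/G^5$. Finally, the separation of the points gives $N\lesssim G^n$. \qed

\end{document}
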